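\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{setting}{Settings}[section]
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{On the Role of the Design in Applying Gaussian Process Modeling to a Deterministic Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Emulators of deterministic simulators are usually reported with the confidence intervals of a Gaussian process model whose variance is fitted by maximum likelihood. We determine how far such intervals can be both reliable and optimal when the data are noiseless. The underlying function is any fixed function of Sobolev smoothness $s$, the correlation function has smoothness $\nu\ge s$, and no self-similarity is assumed. Among all methods whose intervals shrink at the optimal rate for smooth functions, the best coverage rate that can be guaranteed, on logarithmic average over sample sizes, is exactly $s/\nu$ for nested deterministic designs and exactly $\min(1,2s/\nu)$ for arbitrary deterministic designs. Coverage at every large sample size $n$ is possible if and only if at least $(\nu/s-1)\log_2 n-O(1)$ random bits are used. The impossibility results allow sequential designs and arbitrary intervals. All three limits are approached by the ordinary maximum likelihood interval, widened by a constant factor. We also show that Latin hypercubes and scrambled nets make this interval reliable for every measurable function, and that regular grids are more reliable than any nested deterministic design.
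\end{abstract}

\section{Introduction}

A computer experiment runs an expensive simulator at a limited set of inputs, called the design, and replaces it elsewhere by an emulator \citep{sacks}. The usual emulator is a Gaussian process model. It supplies a predictor and a pointwise confidence interval, and its variance is normally fitted by maximum likelihood.

Since the simulator is a fixed function, these intervals carry no automatic guarantee. \citet{wang} studied them for functions in the reproducing kernel Hilbert space of the correlation function. That work shows that, for noiseless data, the worst-case ratio of error to width is unbounded in $L_p$ for $p>2$. For noisy data it finds a conflict between reliable intervals and optimal prediction. \citet{karvonen} show that the noiseless ratio grows at most like $n^{1/2}$ for functions in that space, and treat rougher functions under a two-sided condition on the Fourier transform. Other results concern monomials \citep{xu}, the Brownian motion kernel \citep{naslidnyk}, or random functions \citep{kb}.

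None of these results guarantees coverage for a general function outside the reproducing kernel Hilbert space, although a user cannot check that the simulator is as smooth as the kernel. Nor do they say whether a failure is due to the Gaussian process model, to maximum likelihood, or to something that no method can avoid. We address both questions in the following settings.

\begin{setting}
The function $f$ is fixed and is observed without noise. The correlation function generates the Sobolev space $H^\nu(\Omega)$. We assume only that $f\in H^s(\Omega)$ for an unknown $s\in(d/2,\nu]$. Reliability is measured by the coverage rate, that is, the fraction of the input region on which the interval contains $f$.
\end{setting}

We find that the conflict between reliability and optimality comes from the design, and we compute its size. Suppose that runs are added one at a time by a deterministic rule. Then the maximum likelihood interval on a quasi-uniform design covers every such $f$ at a proportion at least $s/\nu$ of the sample sizes, on the logarithmic scale, and no optimal method can guarantee more. If the design may be chosen afresh for each sample size, the proportion doubles. With $(\nu/s-1)\log_2n$ random bits the conflict disappears, and with unboundedly many fewer it does not.

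In noisy regression it is well known that adaptive confidence statements require restrictions on the function \citep{low,cai}. For empirical Bayes procedures the usual restriction is self-similarity or a polished tail, and functions with spectral gaps give counterexamples along subsequences \citep{szabo,sniekers}. We exclude no functions, and count the sample sizes at which coverage fails.

Several ingredients of the proofs are borrowed. The impossibility results combine such gaps with the classical fooling functions of numerical analysis. The device of vanishing on all candidate designs at once is used for Monte Carlo integration by \citet{heinrich}, and the sample size serves as a source of randomness for lattice rules in \citet{kritzer}. Lemma \ref{lem:record} is a form of F.~Riesz's rising sun lemma. Lemma \ref{lem:sampler} constructs samplers in the manner of \citet{chor} and \citet{zuckerman}, and Lemma \ref{lem:test} is in the spirit of low-degree testing \citep{rubinfeld}.

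Section \ref{sec:pre} gives definitions and a summary of the results. Sections \ref{sec:det} and \ref{sec:ran} treat deterministic and randomized designs. Section \ref{sec:grid} works out the example of regular grids, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Gaussian process modeling}

Let $\Omega=[0,1]^d$. A design is a set $X=\{x_1,\dots,x_n\}\subset\Omega$ of distinct points, and the data are $Y=(f(x_1),\dots,f(x_n))^T$. The working model is a centered stationary Gaussian process with covariance function $\sigma^2\Psi$. As in \citet{wang}, we assume the following.

\begin{condition}\label{cond:spec}
For fixed $\nu>d/2$ and $c_2\ge c_1>0$, the spectral density of $\Psi$ lies between $c_1(1+|\omega|^2)^{-\nu}$ and $c_2(1+|\omega|^2)^{-\nu}$.
\end{condition}

The Mat\'ern correlation function of order $\nu-d/2$ is an example. We allow $\Psi$ to be chosen from the data in any measurable way, subject to Condition \ref{cond:spec}. In particular, range parameters may be estimated over a compact set.

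Write $R=(\Psi(x_j-x_k))_{jk}$ and $r(x)=(\Psi(x-x_k))_k$. The predictor and the power function are
\[
\hat f_n(x)=r(x)^TR^{-1}Y,\qquad P_X(x)=\big(1-r(x)^TR^{-1}r(x)\big)^{1/2}.
\]

\subsection{Maximum likelihood estimation}

Maximizing the likelihood in $\sigma^2$ gives $\hat\sigma^2=Y^TR^{-1}Y/n$. The \emph{maximum likelihood interval} with multiplier $t>0$ is
\begin{equation}\label{eq:ci}
\big[\hat f_n(x)-t\hat\sigma P_X(x),\ \hat f_n(x)+t\hat\sigma P_X(x)\big].
\end{equation}
The textbook choice of $t$ is a normal quantile. The notion of reliability in \citet{wang} is unaffected by constant factors, and we likewise allow a larger constant. Our multipliers never depend on $f$ or $n$.

\subsection{Reliability of confidence intervals}

To compare \eqref{eq:ci} with all its competitors, we use a broad notion of method.

\begin{defn}
A \emph{deterministic method} gives, for each $n$, a rule that selects an $n$-point design $X_n$ and then returns measurable functions $L_n\le U_n$ on $\Omega$. The rule has access to $f$ only through its values on $X_n$, and each point may depend on the responses already seen. The method is \emph{nested} if $X_n\subset X_{n+1}$ for all $n$ and $f$. A \emph{method with $M_n$ seeds} draws one of at most $M_n$ such rules at random, independently of $f$.
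\end{defn}

The \emph{coverage rate} is
\[
\CR_n(f)=\Vol\{x\in\Omega: L_n(x)\le f(x)\le U_n(x)\}.
\]
\citet[Section 2.3]{wang} notes that this is the criterion used in practice, but sets it aside as hard to analyze. For a deterministic method we also use the \emph{long-run coverage}
\[
\LC(f)=\liminf_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{\CR_n(f)}n,
\]
which gives the same weight to each doubling of the sample size.

Wide intervals cover trivially, so optimality must refer to the width as well as the center. The minimax rate of $L_2$ approximation on $H^\nu(\Omega)$ is $n^{-\nu/d}$. We ask for this rate only at infinitely differentiable functions, which makes the impossibility results stronger.

\begin{defn}
A method is \emph{$\nu$-optimal} if, whenever it is applied to a function $g\in C^\infty(\Omega)$,
\[
\EE\|L_n-g\|_{L_2(\Omega)}+\EE\|U_n-g\|_{L_2(\Omega)}=O(n^{-\nu/d}).
\]
The expectation is over the seed, and the implied constant may depend on $g$.
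\end{defn}

\subsection{Reproducing kernel Hilbert spaces and power functions}

We recall some facts from \citet{wendland}. Under Condition \ref{cond:spec}, the reproducing kernel Hilbert space $\mathcal N_\Psi(\Omega)$ equals $H^\nu(\Omega)$, and the norms are equivalent uniformly in $\Psi$. The predictor is the interpolant of smallest norm in $\mathcal N_\Psi(\Omega)$, and
\begin{equation}\label{eq:rkhs}
n\hat\sigma^2=\|\hat f_n\|^2_{\mathcal N_\Psi(\Omega)},\qquad
P_X(x)=\sup\{g(x): g|_X=0,\ \|g\|_{\mathcal N_\Psi(\Omega)}\le1\}.
\end{equation}
Elements of $H^s(\Omega)$ with $s>d/2$ are identified with continuous functions.

A \emph{sampling scheme} is a sequence of $n$-point designs that does not depend on $f$. A family of designs is \emph{quasi-uniform} if, for a common constant $C$, each $n$-point member has fill distance at most $Cn^{-1/d}$ and separation at least $n^{-1/d}/C$. Repeatedly adding a point farthest from the current design gives a nested quasi-uniform scheme.

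The next bound is essentially known \citep{narcowich,karvonen}. We include a short proof.

\begin{prop}\label{prop:opt}
For quasi-uniform designs, $d/2<s\le\nu$ and large $n$,
\[
\|f-\hat f_n\|_{L_2(\Omega)}+\sup_{x\in\Omega}\hat\sigma P_X(x)\le Cn^{-s/d}\|f\|_{H^s(\Omega)}.
\]
In particular, \eqref{eq:ci} is $\nu$-optimal for every $t$.
\end{prop}

Thus both the error and the width adapt to the unknown $s$. It remains to see whether the width dominates the error.

\subsection{Problem settings and summary of results}

For $f\in H^s(\Omega)$ and $\nu$-optimal methods, we prove the following.
\begin{enumerate}
\item[(i)] The best long-run coverage that a nested deterministic method can guarantee is $s/\nu$.
\item[(ii)] The best that any deterministic method can guarantee is $\min(1,2s/\nu)$.
\item[(iii)] Coverage at all large $n$ can be guaranteed if and only if the number of seeds is at least of order $n^{\nu/s-1}$.
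\end{enumerate}
In each case the positive half holds for \eqref{eq:ci} on quasi-uniform designs. Below, $c$ and $C$ denote positive constants that may change between lines. Subscripts mark additional dependence.

\section{When the design is deterministic}\label{sec:det}

\subsection{The unreliability of every optimal method}

A function of bounded $H^s$ norm can vanish at $N$ given points and still be of size $N^{-s/d}$ on most of $\Omega$. If it is added to a smooth function, a nested method does not notice it in the first $N$ runs. Meanwhile an optimal interval shrinks like $n^{-\nu/d}$, so it is too narrow from $n\approx N^{s/\nu}$ onwards. A method that is not nested visits at most $N^2$ points over all sample sizes up to $N$, and the same reasoning applies with $N^2$ points.

\begin{theorem}\label{thm:neg}
Let $d/2<s\le\nu$. For every $\nu$-optimal deterministic method there is an $f\in H^s(\Omega)$ with $\LC(f)\le\min(1,2s/\nu)$. If the method is nested, there is an $f\in H^s(\Omega)$ with $\LC(f)\le s/\nu$.
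\end{theorem}

\subsection{Sampling schemes that attain the bounds}

For nested designs, the usual practice already attains the bound.

\begin{theorem}\label{thm:nested}
Fix a nested quasi-uniform sampling scheme and $\beta\in(0,1)$. There is a multiplier $t$ such that, for every $s\in(d/2,\nu]$ and every $f\in H^s(\Omega)$, the interval \eqref{eq:ci} satisfies
\[
\LC(f)\ge s/\nu-\beta .
\]
\end{theorem}

The reason is that, on nested designs, the width cannot fall faster than $n^{-\nu/d}$. By Proposition \ref{prop:opt} it must eventually fall like $n^{-s/d}$. It therefore spends a proportion at least $s/\nu$ of the time above all of its later values. The error is bounded by a sum of later widths, so the interval is reliable at these times.

To double the proportion we use a dyadic grid together with one extra point in each cell. Fix $\eta\in(0,1)$. Let $\cQ_j$ be the partition of $\Omega$ into $q=2^{jd}$ dyadic cubes of side $2^{-j}$, and let $Z_j=\Omega\cap2^{-j}\mathbb Z^d$. The \emph{core} of $Q\in\cQ_j$ is the union of its subcubes in $\cQ_{j+c_0}$ that do not touch its boundary. Here $c_0$ is fixed so that the core has volume at least $(1-\eta)\Vol(Q)$.

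A \emph{selection} at level $j$ is a choice of one point $v_Q$ in each $Q\in\cQ_j$. For $2^{(j+2)d}\le n<2^{(j+3)d}$, the $n$-point design \emph{generated} by a selection is built in three steps:
\begin{enumerate}
\item Take the grid $Z_j$.
\item Add those $v_Q$ that lie in the cores.
\item Add farthest points one at a time until there are $n$ points.
\end{enumerate}
These designs are quasi-uniform, with a constant depending only on $\eta$ and $d$.

We now specify the selections. Label the cubes of $\cQ_j$ by the field $\mathbb F_q$, reading the $jd$ binary digits of the lower corner as coordinates over $\mathbb F_2$. Label the $q$ subcubes of side $2^{-2j}$ of each cube in the same way. For $z\in\mathbb F_q$, define a selection by
\begin{equation}\label{eq:field}
v_a=\text{the center of subcube }za\text{ of cube }a,\qquad a\in\mathbb F_q.
\end{equation}
Enumerate $\mathbb F_q$ in any order, and let $X_n$ be generated by selection number $n\bmod q$. The first few designs are arbitrary. We call this scheme $\mathcal X_\eta$.

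\begin{theorem}\label{thm:det}
For every $\beta\in(0,1)$ there are $\eta$ and $t$ such that, for every $s\in(d/2,\nu]$ and every $f\in H^s(\Omega)$, the interval \eqref{eq:ci} on $\mathcal X_\eta$ satisfies
\[
\LC(f)\ge\min(1,2s/\nu)-\beta .
\]
\end{theorem}

The selected points act as a validation set for the grid, although no data are held out. If they disagree with the grid, the norm of the interpolant increases, and so does $\hat\sigma$. Since they move with $n$, a fixed function can hide from most of them only by oscillating at the scale $n^{-2/d}$.

Proposition \ref{prop:opt} and Theorems \ref{thm:neg}--\ref{thm:det} give the exact trade-off.

\begin{corollary}
For $d/2<s\le\nu$, with suprema over $\nu$-optimal deterministic methods,
\[
\sup_{\text{nested}}\ \inf_{f\in H^s(\Omega)}\LC(f)=\frac s\nu,\qquad
\sup_{\text{all}}\ \inf_{f\in H^s(\Omega)}\LC(f)=\min\Big(1,\frac{2s}\nu\Big).
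\]
\end{corollary}

In particular, adapting to unlimited smoothness is costly. A deterministic method that is $\nu$-optimal for every $\nu$ has $\inf_{f\in H^s(\Omega)}\LC(f)=0$ for every $s>d/2$.

\section{When the design is randomized}\label{sec:ran}

We now ask for coverage at every large sample size.

\begin{theorem}\label{thm:bits}
Let $d/2<s<\nu$, and let $M_n$ be positive integers.

\noindent(i) Suppose $\liminf_n M_n/n^{\nu/s-1}=0$. For every $\nu$-optimal method with $M_n$ seeds, there is an $f\in H^s(\Omega)$ with $\liminf_n\EE\,\CR_n(f)=0$.

\noindent(ii) Suppose $\liminf_n M_n/n^{\nu/s-1}>0$, and let $\beta\in(0,1)$. There are a multiplier $t$ and a quasi-uniform family listing $M_n$ designs of each size $n$ with the following property. If one of the $M_n$ designs is drawn uniformly, then \eqref{eq:ci} satisfies $\liminf_n\EE\,\CR_n(f)\ge1-\beta$ for every $f\in H^s(\Omega)$.
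\end{theorem}

Reliability and optimality together therefore cost $(\nu/s-1)\log_2n+O(1)$ random bits. The randomized designs in common use have far more randomness than this, and for them no smoothness is needed.

\begin{condition}\label{cond:hit}
For some $\Gamma\ge1$, the random $n$-point design satisfies $\PP(X\cap A=\emptyset)\le\Gamma/(n\Vol(A))$ for every Borel set $A\subset\Omega$ of positive volume.
\end{condition}

By Chebyshev's inequality, Condition \ref{cond:hit} holds if the design average is an unbiased estimator of integrals with variance at most $\Gamma$ times that of plain Monte Carlo. For Latin hypercube sampling \citep{mckay}, this is true with $\Gamma=n/(n-1)$ \citep{owen97}. For a scrambled net in base 2 with quality parameter $k$, it is true with $\Gamma=2^k3^d$ \citep{owen98}.

If a design of size $n_0$ is enlarged to size $n$ in any way, the condition persists with $\Gamma n/n_0$ in place of $\Gamma$. This covers every initial segment of a scrambled Sobol' sequence. It also covers sequential designs that spend a fixed fraction of their runs on an initial Latin hypercube.

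\begin{theorem}\label{thm:lhs}
There is a constant $C$, depending only on $d,\nu,c_1,c_2$, with the following property. Suppose Condition \ref{cond:hit} holds, $\beta\in(0,1)$, $n\ge C\Gamma\beta^{-2}$ and $t\ge C(\Gamma\beta^{-3})^{\nu/d}$. Then \eqref{eq:ci} satisfies $\EE\,\CR_n(f)\ge1-\beta$ for every Borel function $f:\Omega\to\mathbb R$.
\end{theorem}

\section{An example: regular grids}\label{sec:grid}

The numerical study of \citet{wang} uses regular grids, which are deterministic but not nested. Let $\CR^{(m)}(f)$ be the coverage rate of \eqref{eq:ci} on the grid $\Omega\cap m^{-1}\mathbb Z^d$.

\begin{theorem}\label{thm:grid}
Let $d/2<s\le\nu$.

\noindent(i) Suppose $s\ge\frac{d+1}{d+2}\nu$. For every $\beta\in(0,1)$ there is a $t$ such that, for all $f\in H^s(\Omega)$,
\[
\liminf_{N\to\infty}\frac1N\sum_{m\le N}\CR^{(m)}(f)\ge1-\beta.
\]
(ii) Suppose $s<\frac d{d+1}\nu$. For every $t$ there is an $f\in H^s(\Omega)$ for which this lower limit is zero.
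\end{theorem}

Near a typical point, the grids with $2^j\le m<2^{j+1}$ resemble a randomly shifted and dilated lattice. This is what drives part (i).

For instance, take $d=1$, the Mat\'ern correlation function of order $5/2$, and $f\in H^2$. Then $\nu=3$ and $s=2$. No nested deterministic $3$-optimal method can guarantee a long-run coverage above $2/3$, however its points are chosen. Equally spaced points guarantee an average coverage of $1-\beta$. Coverage at every large $n$ requires, and can be had with, a random choice among about $\sqrt n$ designs.

\section{Conclusions and discussion}\label{sec:con}

For noiseless data, and up to a constant multiplier, the coverage guarantees of the maximum likelihood interval are the best that any optimal method can offer. The remaining failures are due to the design. They cannot be removed by another variance estimator or another emulator, but they can be removed by randomization. This gives a reason to randomize a space-filling design that is unrelated to prediction accuracy.

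Three limitations should be noted. First, our multipliers are not sharp, and we do not claim that the normal quantile gives the nominal level. Second, a high coverage rate allows large errors on a small part of the region, so our results are consistent with the negative results of \citet{wang} in $L_p$. Third, Theorem \ref{thm:grid} locates the threshold for regular grids only between $d\nu/(d+1)$ and $(d+1)\nu/(d+2)$. We expect the smaller value to be correct, but have not proved it.

\appendix
\section*{Appendix}
\numberwithin{equation}{section}

\section{Notation}

We write $\|\cdot\|$ for the norm of $L_2(\Omega)$ and $\|\cdot\|_r$ for that of $H^r(\Omega)$. Cubes in $\cQ_j$ are said to have \emph{level} $j$, and $\avg$ denotes an arithmetic mean. Put
\[
I_j=\{n:2^{jd}\le n<2^{(j+1)d}\},\qquad W_n=n^{-\nu/d}\|\hat f_n\|_\nu .
\]
Note that $\sum_{n\in I_j}1/n\ge d\log2$.

If $f\equiv0$, then \eqref{eq:ci} covers everywhere, so we exclude this case. If $f$ is continuous and the fill distance tends to zero, the Sobolev embedding then gives
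\begin{equation}\label{eq:floor}
W_n\ge c_fn^{-\nu/d}\quad\text{for large }n.
\end{equation}

Let $\Pi$ be the space of polynomials of degree at most $\lceil\nu\rceil$ in each variable, and let $e_Q(g)=\min_{p\in\Pi}\sup_Q|g-p|$. For $d/2<r\le\nu$,
\begin{equation}\label{eq:bh}
\avg_{Q\in\cQ_j}e_Q(g)^2\le C2^{-2jr}\|g\|_r^2 .
\end{equation}
Indeed, the Bramble--Hilbert lemma for integer or fractional $r$ \citep{dupont}, the Sobolev embedding and scaling give $e_Q(g)\le C2^{-j(r-d/2)}|g|_{H^r(Q)}$. The squared seminorms sum to at most $|g|^2_{H^r(\Omega)}$. For fixed $g$, the left side of \eqref{eq:bh} is $o(2^{-2jr})$, because this holds for smooth functions and these are dense.

By perturbing tensor-product Lagrange interpolation, we can fix finitely many dyadic subcubes $S_1,S_2,\dots$ of $Q=\Omega$ such that
\begin{equation}\label{eq:ref}
\sup_Q|p|\le C_*\max_k|p(y_k)|\quad\text{for all }p\in\Pi\text{ and all }y_k\in S_k .
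\end{equation}
Scaling gives such subcubes in every dyadic cube $Q$, with the same $C_*$. We call them the \emph{reference cubes} of $Q$.

\section{Proof of Proposition \ref{prop:opt}}

We begin with two lemmas that are used throughout.

\begin{lemma}\label{lem:samp}
Let $r,r'\in(d/2,\nu]$. Suppose $g\in H^r(\Omega)$ and $g'\in H^{r'}(\Omega)$ agree on a set with fill distance at most $C_02^{-j}$. Then, for $j$ large in terms of $C_0$,
\[
\|g-g'\|^2\le\avg_{Q\in\cQ_j}\sup_Q|g-g'|^2\le C\big(2^{-jr}\|g\|_r+2^{-jr'}\|g'\|_{r'}\big)^2.
\]
\end{lemma}

\begin{proof}
For a suitable constant $k$, the set meets every reference cube of every $Q\in\cQ_{j-k}$. Applying \eqref{eq:ref} to the difference of the best polynomial approximations gives $\sup_Q|g-g'|\le(1+C_*)(e_Q(g)+e_Q(g'))$. Now use \eqref{eq:bh}.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $X$ be any $n$-point design and $\eta\in(0,1)$. If $\Vol\{|f-\hat f_n|>BW_n\}\le\delta$, then $\CR_n(f)\ge1-\delta-\eta$ for all $t\ge CB\eta^{1/2-\nu/d}$.
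\end{lemma}

\begin{proof}
Outside a set of volume $\eta$, the distance from $x$ to $X$ exceeds $\rho=c(\eta/n)^{1/d}$. A smooth bump of height one and radius $\rho$ at such an $x$ vanishes on $X$ and has $H^\nu$ norm at most $C\rho^{d/2-\nu}$. By \eqref{eq:rkhs}, $\hat\sigma P_X(x)\ge c\eta^{\nu/d-1/2}W_n$.
\end{proof}

We now prove the proposition. Let $\|f\|_s=1$ and $h=n^{-1/d}$. Extend $f$ to $\mathbb R^d$ and write $f=f_1+f_2$, where $f_1$ contains the frequencies $|\omega|\le1/h$. Then
\[
\|f_1\|_\nu\le Ch^{s-\nu},\qquad \|f_2\|\le Ch^s,\qquad \|f_2\|_s\le C.
\]
Equivalence of norms on $\Pi$ gives $\sup_Qf_2^2\le Ce_Q(f_2)^2+C\Vol(Q)^{-1}\int_Qf_2^2$. Sum this over the cubes of a level with side comparable to $h$. By \eqref{eq:bh} and the separation of $X$, we obtain $h^d\sum_{x\in X}f_2(x)^2\le Ch^{2s}$.

Interpolate $f_2$ on $X$ by disjoint bumps of radius $ch$. Their sum has $H^k$ norm at most $Ch^{s-k}$ for $k=0$ and $k=\lceil\nu\rceil$, and hence for $k=\nu$. Adding $f_1$ gives an interpolant of $f$, so
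\begin{equation}\label{eq:W}
W_n\le Cn^{-s/d}\|f\|_s .
\end{equation}
Lemma \ref{lem:samp} now bounds $\|f-\hat f_n\|$. With $g'=0$, the same lemma and \eqref{eq:rkhs} give $P_X\le Ch^{\nu-d/2}$. Hence $\hat\sigma P_X\le CW_n$. \qed

\section{Proof of Theorem \ref{thm:neg}}\label{app:neg}

Let $S\subset\Omega$ be finite and nonempty, and let $k\ge1$. There is a smooth function $h:\Omega\to[0,1]$ with
\begin{equation}\label{eq:bump}
h|_S=0,\qquad\Vol\{h\ne1\}\le1/k,\qquad\|h\|_s\le C(k|S|)^{s/d}.
\end{equation}
To obtain it, put $\rho=c(k|S|)^{-1/d}$ and mollify the indicator of $\{x:\operatorname{dist}(x,S)>2\rho\}$ at radius $\rho$. Derivatives of order $l$ are $O(\rho^{-l})$, and the norm bound follows by interpolation.

Set $g_0=0$. Given the smooth function $g_{k-1}$, choose an integer $N_k>N_{k-1}$, to be taken large below. Let $S_k$ be the set of all points that the method uses for $g_{k-1}$ at sample sizes $n\le N_k$. Take $h_k$ from \eqref{eq:bump} with $S=S_k$, and put
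\[
a_k=2^{-k}(k|S_k|)^{-s/d},\qquad g_k=g_{k-1}+a_kh_k,\qquad f=\sum_{k\ge1}a_kh_k .
\]
The series converges in $H^s(\Omega)$ and uniformly.

Since $g_k=g_{k-1}$ on $S_k$, the method behaves identically for these two functions at all $n\le N_k$. Hence $S_k\subset S_{k+1}$, and so $f=g_{k-1}$ on $S_k$. The intervals for $f$ and $g_{k-1}$ therefore coincide for $n\le N_k$.

All terms of the series are nonnegative, so $f\ge g_{k-1}+a_k$ outside a set of volume $1/k$. By Markov's inequality and $\nu$-optimality, for $C_k\le n\le N_k$,
\begin{equation}\label{eq:fool}
\CR_n(f)\le\frac1k+\frac{\|U_n-g_{k-1}\|}{a_k}\le\frac1k+C_k|S_k|^{s/d}n^{-\nu/d},
\end{equation}
where $C_k$ depends on $k$ and $g_{k-1}$ but not on $N_k$.

We have $|S_k|\le N_k^\lambda$, with $\lambda=1$ for a nested method and $\lambda=2$ in general. There is nothing to prove if $\lambda s\ge\nu$. Otherwise, take $N_k$ so large that \eqref{eq:fool} is at most $2/k$ whenever $N_k^{\lambda s/\nu+1/k}\le n\le N_k$. Evaluating the logarithmic average at $N=N_k$ gives $\LC(f)\le\lambda s/\nu$. \qed

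\section{Proof of Theorem \ref{thm:nested}}\label{app:nested}

Let $Z_j$ be any increasing sequence of finite sets with fill distances at most $C_02^{-j}$. Let $g_j$ be the interpolant of $f$ on $Z_j$ with the smallest $H^\nu$ norm, and put $w_j=2^{-j\nu}\|g_j\|_\nu$. Since the norms $\|g_j\|_\nu$ are nondecreasing, $w_j\le2^\nu w_{j+1}$.

\begin{lemma}\label{lem:record}
Let $0<\varepsilon<u$, and suppose $w_J\le2^{-uJ}$. Then at least $(u-\varepsilon)J/\nu-C_f$ indices $j<J$ satisfy
\[
w_j\ge2^{-uJ}\qquad\text{and}\qquad\|g_j-g_J\|\le C_\varepsilon w_j .
\]
The constant $C_\varepsilon$ does not depend on $f$ or $u$.
\end{lemma}

\begin{proof}
Fix $j_1$ such that $w_{j_1}>0$ and Lemma \ref{lem:samp} applies at all levels $j\ge j_1$. We may assume $J>j_1$. Put
\[
V_j=\max_{j\le i\le J}2^{\varepsilon i}w_i,\qquad T=2^{-(u-\varepsilon)J}.
\]
Then $V_{j+1}\le V_j\le2^\nu V_{j+1}$, $V_{j_1}\ge w_{j_1}$ and $V_J\le T$. Hence at least $\nu^{-1}\log_2(w_{j_1}/T)$ indices $j\in[j_1,J)$ satisfy $V_j>\max(V_{j+1},T)$.

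For such an index, $V_j=2^{\varepsilon j}w_j$. It follows that $w_j\ge2^{-uJ}$, and that $w_i\le2^{-\varepsilon(i-j)}w_j$ for $j\le i\le J$. Lemma \ref{lem:samp} gives $\|g_i-g_{i+1}\|\le C(w_i+w_{i+1})$. Summing over $j\le i<J$ finishes the proof.
\end{proof}

Take $Z_j=X_{2^{jd}}$, $\varepsilon\in(0,d/4)$ and $u=s-\varepsilon$. By \eqref{eq:W} and Lemma \ref{lem:samp}, both $w_J$ and $\|f-g_J\|$ are at most $2^{-uJ}$ for all large $J$.

Let $j$ be an index given by Lemma \ref{lem:record}, and let $n\in I_j$. Since $X_n\supset Z_j$, we have $w_j\le2^\nu W_n$. Using Lemma \ref{lem:samp} for the last term,
\[
\|f-\hat f_n\|\le\|f-g_J\|+\|g_J-g_j\|+\|g_j-\hat f_n\|\le C_\varepsilon W_n .
\]
Chebyshev's inequality and Lemma \ref{lem:cover} give $\CR_n(f)\ge1-\varepsilon$, for a multiplier that does not depend on $f$ or $s$. This holds for every large $J$, so $\LC(f)\ge(1-\varepsilon)(s-2\varepsilon)/\nu$. It remains to take $\varepsilon$ small. \qed

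\section{Proof of Theorem \ref{thm:det}}

Here $Z_j$ is the dyadic grid, $g_j$ and $w_j$ are as in Appendix \ref{app:nested}, and $q=2^{jd}$. The next two lemmas are proved in Appendices \ref{app:sampler} and \ref{app:disc}.

\begin{lemma}\label{lem:sampler}
Suppose $q>16/\eta^2$, $i\ge j$ and $2^{id}\le\eta^4Mq/16$. There are $M$ selections at level $j$ with the following property. For every union $A$ of level-$i$ cubes with $\Vol(A)\ge\eta$, all but at most $\eta M$ of the selections have at least $\eta q/2$ points in $A$. If $M=q$, the selections \eqref{eq:field} have this property.
\end{lemma}

\begin{lemma}\label{lem:disc}
Let $f\in H^s(\Omega)$ and $\eta\in(0,1)$. There are an integer $\ell$ and numbers $\tau_i=o(2^{-is})$ with the following property. For each $i\ge\ell$ there are a function $\tilde f$, equal to an element of $\Pi$ on each cube of level $i-\ell$, and a union $E$ of such cubes, for which:
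\begin{enumerate}
\item[(a)] $\Vol(E)\le\eta$, and $|f-\tilde f|\le\tau_i$ outside $E$.
\item[(b)] For every $Q'\in\cQ_{i-\ell}$, $p\in\Pi$ and $a\ge0$, at most a fraction $\eta$ of the level-$i$ cubes in $Q'$ meet both $\{|\tilde f-p|>a\}$ and its complement.
\end{enumerate}
\end{lemma}

The following lemma makes the validation argument precise.

\begin{lemma}\label{lem:valid}
Take $M$ selections as in Lemma \ref{lem:sampler}, with $j$ large and $i\ge j+\max(\ell,c_0)$. All but at most $\eta M$ of them are \emph{good} in the following sense. Every $g\in H^\nu(\Omega)$ that agrees with $f$ on $Z_j$ and at the selected points in the cores satisfies
\[
\Vol\{|f-g|>C_\eta2^{-j\nu}\|g\|_\nu+3\tau_i\}\le6\eta .
\]
The constant $C_\eta$ does not depend on $f$ or $s$.
\end{lemma}

\begin{proof}
On each $Q\in\cQ_j$, let $p$ be the best uniform approximation of $g_j$ from $\Pi$. Let $a\ge0$ be the smallest number with $\Vol\{|\tilde f-p|>a\}\le4\eta$. Neither $p$ nor $a$ depends on the selection.

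Put $\omega=2^{-j\nu}\|g\|_\nu$ and $d_Q=\sup_Q|g-p|$. Since $\|g_j\|_\nu\le\|g\|_\nu$, Lemma \ref{lem:samp} and \eqref{eq:bh} give
\begin{equation}\label{eq:dQ}
\avg_{Q\in\cQ_j}d_Q^2\le C\omega^2 .
\end{equation}

Suppose $a>0$. The set $\{|\tilde f-p|>a/2\}$ has volume greater than $4\eta$. Remove from it the set $E$, the complement of the cores, and the level-$i$ cubes that it does not contain entirely. What remains is a union $A$ of level-$i$ cubes with $\Vol(A)\ge\eta$.

For all but $\eta M$ selections, $v_Q\in A$ for at least a fraction $\eta/2$ of the cubes. At these points $g=f$, so $d_Q\ge a/2-\tau_i$. By \eqref{eq:dQ},
\[
a\le2\tau_i+C\eta^{-1/2}\omega .
\]
This bound is trivial if $a=0$.

Finally, $|f-g|\le\tau_i+a+d_Q$ outside a set of volume $5\eta$. By \eqref{eq:dQ}, $d_Q\le C\eta^{-1/2}\omega$ for all but a fraction $\eta$ of the cubes.
\end{proof}

We now prove the theorem. Apply Lemma \ref{lem:valid} to the selections \eqref{eq:field}, with $M=q$ and the largest admissible $i$, which is $2j-O(1)$. Let $\varepsilon\in(0,d/4)$ and $u=\min(2s,\nu)-\varepsilon$. Then $\tau_i\le2^{-uj}$ for large $j$, and we consider only such levels.

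Call $n\in I_{j+2}$ good if its selection is good. Each selection is used equally often in $I_{j+2}$, so the sum of $1/n$ over the good $n\in I_{j+2}$ is at least $d\log2-2^d\eta$. Call level $j$ \emph{successful} if $\CR_n(f)\ge1-9\eta$ for all good $n\in I_{j+2}$. We take $t$ large in terms of $\eta$ and $\varepsilon$, and distinguish two cases for a level $J$.

\medskip\noindent\textbf{Case 1:} Every good $n\in I_{J+2}$ has $2^{-J\nu}\|\hat f_n\|_\nu>2^{-uJ}$. Then the term $3\tau_i$ in Lemma \ref{lem:valid} is at most $CW_n$. By Lemma \ref{lem:cover}, level $J$ is successful.

\medskip\noindent\textbf{Case 2:} Some good $n'\in I_{J+2}$ has $2^{-J\nu}\|\hat f_{n'}\|_\nu\le2^{-uJ}$. Then $w_J\le2^{-uJ}$, and $\|\hat f_{n'}-g_J\|\le C2^{-uJ}$ by Lemma \ref{lem:samp}. Together with Lemma \ref{lem:valid}, this gives
\[
\Vol\{|f-g_J|>C_\eta2^{-uJ}\}\le7\eta .
\]
Let $j$ be an index given by Lemma \ref{lem:record}, and let $n\in I_{j+2}$. Then $2^{-uJ}\le w_j\le CW_n$, and $\|g_J-\hat f_n\|\le C_\varepsilon W_n$ as in Appendix \ref{app:nested}. Hence $|f-\hat f_n|\le C_{\eta,\varepsilon}W_n$ outside a set of volume $8\eta$. By Lemma \ref{lem:cover}, at least $(u-\varepsilon)J/\nu-O(1)$ levels below $J$ are successful.

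\medskip
Given a large $J_0$, let $J\le J_0$ be the last level in Case 2. If there is none, all but $O(1)$ of the levels up to $J_0$ are successful. Otherwise the number of successful levels up to $J_0$ is at least
\[
(u-\varepsilon)J/\nu+(J_0-J)-O(1)\ge(u-\varepsilon)J_0/\nu-O(1).
\]
Therefore $\LC(f)\ge(1-C\eta)(u-\varepsilon)/\nu$. It remains to take $\eta$ and $\varepsilon$ small. \qed

\section{Proof of Theorem \ref{thm:bits}}

(i) We repeat the construction of Appendix \ref{app:neg}, choosing $N_k$ from a subsequence along which $M_n/n^{\nu/s-1}\to0$. Now let $S_k$ consist of $S_{k-1}$ and all points that any seed uses for $g_{k-1}$ at the single sample size $N_k$. For large $N_k$, we have $|S_k|\le2N_kM_{N_k}$.

Again $f=g_{k-1}$ on $S_k$, so every seed returns the same interval for $f$ and $g_{k-1}$ at $n=N_k$. Taking expectations in the first inequality of \eqref{eq:fool} gives
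\[
\EE\,\CR_{N_k}(f)\le\frac1k+C_k\big(M_{N_k}/N_k^{\nu/s-1}\big)^{s/d}.
\]
This is at most $2/k$ if $N_k$ is large enough.

(ii) For large $n\in I_{j+2}$, let $i$ be the largest integer with $2^{id}\le\eta^4M_n2^{jd}/16$. Use the designs generated by the $M_n$ selections of Lemma \ref{lem:sampler}. They do not depend on $f$.

By assumption, $i-j\to\infty$ and $2^{-is}=O(n^{-\nu/d})$. Hence $\tau_i=o(n^{-\nu/d})$, and \eqref{eq:floor} gives $\tau_i\le W_n$ for large $n$. By Lemmas \ref{lem:valid} and \ref{lem:cover}, there is a $t$, independent of $f$, such that $\CR_n(f)\ge1-7\eta$ with probability at least $1-\eta$. Take $\eta=\beta/8$. \qed

\section{Proof of Theorem \ref{thm:lhs}}

A Latin hypercube contains no fixed grid against which the other points can be validated. We use the following lemma instead. It is proved in Appendix \ref{app:test}.

\begin{lemma}\label{lem:test}
There are constants $K$, $C$ and $\eta_0>0$, depending only on $d$ and $\nu$, with the following property. Let $Q$ be a dyadic cube, $F:Q\to\mathbb R$ a Borel function, and $0<\eta\le\eta_0$. There are at most $K$ \emph{test sets} in $Q$, each of volume at least $\eta\Vol(Q)$, such that for all $p\in\Pi$ and $e\ge0$: if every test set contains a point at which $|F-p|\le e$, then
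\[
\Vol\{x\in Q:|F-p|>Ce\}\le\eta\Vol(Q).
\]
Each test set has the form $S\cap\{|F-p'|\le a\}$ or $\{|F-p'|>a\}$, where $S$ is a reference cube of $Q$, $p'\in\Pi$ and $a\ge0$.
\end{lemma}

Let $\eta=\min(\beta/4,\eta_0)$ and $B=K\Gamma/\eta^2$. For $n\ge B$, let $j$ be the largest integer with $n2^{-jd}\ge B$. Apply Lemma \ref{lem:test} to $F=f$ on each $Q\in\cQ_j$. By Condition \ref{cond:hit}, the design misses some test set of a given $Q$ with probability at most $K\Gamma/(\eta B)=\eta$.

Suppose the design meets all test sets of $Q$. Let $p$ be the best approximation of $\hat f_n$ on $Q$. Since $f=\hat f_n$ on $X$, the lemma applies with $e=e_Q(\hat f_n)$. Thus $|f-\hat f_n|\le Ce_Q(\hat f_n)$ outside a fraction $\eta$ of $Q$.

By \eqref{eq:bh}, $e_Q(\hat f_n)\le C\eta^{-1/2}B^{\nu/d}W_n$ for all but a fraction $\eta$ of the cubes. Therefore
\[
\EE\Vol\{|f-\hat f_n|>C\eta^{-1/2}B^{\nu/d}W_n\}\le3\eta .
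\]
Lemma \ref{lem:cover} gives $\EE\,\CR_n(f)\ge1-4\eta$ for $t\ge C(B/\eta)^{\nu/d}$. \qed

\section{Proof of Theorem \ref{thm:grid}}

We need one more lemma, proved in Appendix \ref{app:lattice}.

\begin{lemma}\label{lem:lattice}
Let $G=2^j$, $b$ and $L$ be powers of two with $b,L\ge1$ and $16bL\le G$. Let $m$ be uniform on the integers in $[G,2G)$. To the dyadic cubes $Q$ of side $b/G$ one can attach numbers $\delta_Q\ge0$ with
\[
\avg_Q\delta_Q\le C\big((bL)^{d+1}/G\big)^{1/2}
\]
such that the following holds. If $A\subset Q$ is a union of dyadic cubes of side $1/(GL)$ and $\Vol(A)\ge\eta\Vol(Q)$, then
\[
\PP(m^{-1}\mathbb Z^d\cap A=\emptyset)\le\frac C{\eta b}+\delta_Q .
\]
\end{lemma}

(i) Fix $\eta\le\eta_0/3$. First choose $b$ so large that $KC/(\eta b)\le\eta$. Then, for large $j$, let $L$ be the largest power of two for which the bound in Lemma \ref{lem:lattice} gives $K\avg_Q\delta_Q\le\eta$. Thus $L$ is of order $G^{1/(d+1)}$.

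Define $i$ by $2^i=GL$. Take $\tilde f$, $E$ and $\tau_i$ from Lemma \ref{lem:disc}, with $\eta^2$ in place of $\eta$. By the assumption on $s$,
\[
\tau_i=o\big(G^{-s(d+2)/(d+1)}\big)=o(G^{-\nu}).
\]
Write $n=(m+1)^d$. By \eqref{eq:floor}, $\tau_i\le W_n$ for all $m\in[G,2G)$ once $j$ is large.

On each dyadic cube $Q$ of side $b/G$, apply Lemma \ref{lem:test} to $F=\tilde f$, with $3\eta$ in place of $\eta$. Discard the cubes with $\Vol(E\cap Q)>\eta\Vol(Q)$. They form a fraction at most $\eta$. By Lemma \ref{lem:disc}(b), each test set of a remaining cube contains a union $A$ of level-$i$ cubes that avoids $E$ and has volume at least $\eta\Vol(Q)$. By Lemma \ref{lem:lattice}, the expected fraction of cubes in which the grid misses one of these sets is at most $2\eta$.

In every other remaining cube, let $p$ be the best approximation of $\hat f_n$. Each test set contains a grid point at which $|\tilde f-p|\le e_Q(\hat f_n)+\tau_i$. Hence $|f-\hat f_n|\le C(e_Q(\hat f_n)+\tau_i)$ outside a fraction $4\eta$ of $Q$.

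By \eqref{eq:bh}, $e_Q(\hat f_n)\le C\eta^{-1/2}b^\nu W_n$ for all but a fraction $\eta$ of the cubes. Lemma \ref{lem:cover} now gives a multiplier, independent of $f$, for which the mean of $\CR^{(m)}(f)$ over $G\le m<2G$ is at least $1-9\eta$ for all large $j$. The lower limit in the theorem is then at least $1-18\eta$. Take $\eta\le\beta/18$.

(ii) The grids with at most $N$ points contain $O(N^{1+1/d})$ points in total, and Proposition \ref{prop:opt} applies to them. The construction of Appendix \ref{app:neg}, with $\lambda=1+1/d$, gives an $f\in H^s(\Omega)$ and a $\gamma<1$ such that, for large $k$, $\CR^{(m)}(f)\le2/k$ whenever $N_k^\gamma\le(m+1)^d\le N_k$. These values of $m$ make up a proportion tending to one of those with $(m+1)^d\le N_k$. \qed

\section{Proof of Lemma \ref{lem:sampler}}\label{app:sampler}

Choose all points of all $M$ selections independently and uniformly in their cubes. For a fixed $A$, the number of points of one selection in $A$ is a sum of independent indicators with mean at least $\eta q$. By Chernoff's bound, it is below $\eta q/2$ with probability at most $e^{-\eta q/8}$.

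There are at most $2^{2^{id}}$ sets $A$ and $2^M$ sets of selections. The property therefore fails with probability at most
\[
2^{\eta^4Mq/16}\,2^M\,e^{-\eta^2Mq/8}<1 .
\]

Now consider the selections \eqref{eq:field}. Identify $A$ with the set of pairs $(a,y)\in\mathbb F_q^2$ such that subcube $y$ of cube $a$ lies in $A$. This set has at least $\eta q^2$ elements. It is invariant under $y\mapsto y+h$ for $h\in H$, where $H$ is the additive subgroup corresponding to the digits beyond level $i$. Moreover $|H|=q^2/2^{id}\ge16/\eta^4$.

Let $\mathcal B$ be the set of $z$ whose selection has fewer than $\eta q/2$ points in $A$, and suppose $\pi=|\mathcal B|/q>\eta$. For $a\ne0$, let $\phi(a,y)$ be the fraction of $h\in H$ with $(y+h)/a\in\mathcal B$.

If $(a,y)$ is uniform subject to $a\neq0$, and $h\ne h'$, then $((y+h)/a,(y+h')/a)$ is uniform on the pairs of distinct elements. Hence $\phi$ has mean $\pi$ and variance at most $1/|H|$. Counting the points that the selections in $\mathcal B$ place in $A$, we obtain
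\[
\frac{\pi\eta q^2}2>\sum_{(a,y)\in A,\,a\ne0}1\{y/a\in\mathcal B\}=\sum_{(a,y)\in A,\,a\ne0}\phi(a,y)\ge q^2\Big(\pi\big(\eta-\tfrac1q\big)-\frac{\eta^2}4\Big).
\]
Since $1/q\le\eta/4$, this forces $\pi<\eta$, a contradiction. \qed

\section{Proof of Lemma \ref{lem:disc}}\label{app:disc}

Let $P\in\Pi$ satisfy $\sup_\Omega|P|=1$. Any level-$\ell$ cube that contains a zero of $P$ lies in $\{|P|\le C2^{-\ell}\}$. The volume of this set tends to zero as $\ell\to\infty$, uniformly in $P$, because the unit sphere of $\Pi$ is compact and zero sets are null. Choose $\ell$ so that this volume is at most $\eta/2$.

On each $Q'\in\cQ_{i-\ell}$, let $\tilde f$ be the best approximation of $f$ from $\Pi$. Suppose a level-$i$ cube in $Q'$ meets both sets in (b). Then $\tilde f-p$ is not constant on $Q'$, and the cube contains a zero of $\tilde f-p-a$ or of $\tilde f-p+a$. Scaling gives (b).

Put $\tau_i^2=\eta^{-1}\avg_{Q'}e_{Q'}(f)^2$, and let $E$ be the union of the cubes with $e_{Q'}(f)>\tau_i$. Markov's inequality gives (a). The remark after \eqref{eq:bh} gives $\tau_i=o(2^{-is})$. \qed

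\section{Proof of Lemma \ref{lem:test}}\label{app:test}

By scaling, take $Q=\Omega$. Choose $\eta_0$ so that every reference cube has volume greater than $2\eta_0$. Let
\[
a=\inf\big\{a'\ge0:\Vol\{|F-p|>a'\}\le\eta\text{ for some }p\in\Pi\big\}.
\]
Along a minimizing sequence, the differences between the polynomials are uniformly bounded outside sets of volume $2\eta$, and hence at some point of every reference cube. By \eqref{eq:ref}, the sequence is bounded. By Fatou's lemma, a limit point $p_0$ satisfies $\Vol\{|F-p_0|>a\}\le\eta$.

The first test sets are $S\cap\{|F-p_0|\le a\}$, where $S$ runs over the reference cubes. Each has volume at least $\eta$.

If $a>0$, let $p_1,p_2,\dots$ be an $a/4$-net, in the supremum norm, of the ball in $\Pi$ with center $p_0$ and radius $2C_*a$. Its size can be bounded in terms of $d$ and $\nu$. Add the test sets $\{|F-p_k|>a/2\}$. By the definition of $a$, each has volume greater than $\eta$.

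Suppose that every test set contains a point with $|F-p|\le e$. The first test sets and \eqref{eq:ref} give
\[
\sup_Q|p-p_0|\le C_*(a+e).
\]
If $e<a/4$, then $p$ is within $a/4$ of some $p_k$. It follows that $|F-p|>a/4>e$ throughout the test set of $p_k$, a contradiction. Hence $a\le4e$, and $|F-p|\le(4+5C_*)e$ on $\{|F-p_0|\le a\}$. \qed

\section{Proof of Lemma \ref{lem:lattice}}\label{app:lattice}

Fix $x_0\in Q$ and rescale by $x\mapsto G(x-x_0)$. The grid becomes the lattice $\mu^{-1}(\mathbb Z^d+y)$, where
\[
\mu=m/G\in[1,2),\qquad y=-mx_0\bmod1\in\mathbb T^d .
\]
The set $A$ becomes a union $A_0\subset[-b,b]^d$ of cubes of side $1/L$. Let $A_1$ be the union of the concentric cubes of half that side, so that $\Vol(A_1)\ge2^{-d}\eta b^d$.

\medskip\noindent\textbf{Step 1: a random lattice.} Suppose first that $(y,\mu)$ is uniform on $\mathbb T^d\times[1,2)$. Put $\varphi(\xi)=\int_{A_1}e^{-2\pi\mathrm i\,\xi\cdot x}dx$. As a function of $y$, the number of lattice points in $A_1$ has Fourier coefficients $\mu^d\varphi(\mu l)$, $l\in\mathbb Z^d$. By Chebyshev's inequality, the lattice misses $A_1$ with probability at most
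\begin{equation}\label{eq:miss}
\Vol(A_1)^{-2}\int_1^2\sum_{l\ne0}|\varphi(\mu l)|^2\,d\mu .
\end{equation}
Consider the terms with $l_1\ne0$. Let $\Phi(\xi_1)=\int|\varphi(\xi_1,\xi')|^2d\xi'$, so that $\int\Phi=\Vol(A_1)$. Periodize in the last $d-1$ variables. At most $Cb^{d-1}$ translates overlap, so Parseval's identity and the Cauchy--Schwarz inequality give
\[
\sum_{l'\in\mathbb Z^{d-1}}|\varphi(\xi_1,\mu l')|^2\le Cb^{d-1}\Phi(\xi_1).
\]
Moreover,
\[
\sum_{l_1\ne0}\int_1^2\Phi(\mu l_1)\,d\mu=\int\Phi(\xi_1)\sum_{|\xi_1|/2\le k\le|\xi_1|}\frac1k\,d\xi_1\le2\Vol(A_1).
\]
The other coordinates are treated in the same way. Thus \eqref{eq:miss} is at most $Cb^{d-1}/\Vol(A_1)\le C/(\eta b)$.

\medskip\noindent\textbf{Step 2: discretization.} Put $D=16bL$. Partition $\mathbb T^d\times[1,2)$ into $D^{d+1}$ boxes of side $1/D$, allowing any translation of the partition of $\mathbb T^d$. Moving $(y,\mu)$ within a box moves a lattice point of $[-b,b]^d$ by at most $(1+b)/D<1/(4L)$ in each coordinate. So if one lattice in a box misses $A_0$, then every lattice in that box misses $A_1$.

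For the original distribution of $(y,\mu)$, the probability of missing $A_0$ is therefore at most $C/(\eta b)+\Delta$. Here $\Delta$ is the total variation distance between the uniform distribution on the boxes and the distribution of the box containing $(-mx_0,m/G)$. Let $\delta_Q$ be the infimum of $\Delta$ over $x_0\in Q$ and over the translation. It does not depend on $A$.

\medskip\noindent\textbf{Step 3: equidistribution.} Let $x_0\in\Omega$ and the translation $z\in\mathbb T^d$ be independent and uniform. The points $-mx_0-z$, for $G\le m<2G$, are uniform on $\mathbb T^d$ and pairwise independent. Each of the $D$ intervals for $\mu$ contains exactly $G/D$ of the values $m/G$. Hence the number of $m$ falling in a given box has mean $G/D^{d+1}$ and variance at most its mean. It follows that
\[
\avg_Q\delta_Q\le\EE\Delta\le\big(D^{d+1}/G\big)^{1/2}.
\]
This completes the proof. \qed

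\begin{thebibliography}{99}
\bibitem[Cai et al.(2014)]{cai} Cai, T. T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. \emph{J. Amer. Statist. Assoc.} 109, 1054--1070.
\bibitem[Chor and Goldreich(1989)]{chor} Chor, B. and Goldreich, O. (1989). On the power of two-point based sampling. \emph{J. Complexity} 5, 96--106.
\bibitem[Dupont and Scott(1980)]{dupont} Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.} 34, 441--463.
\bibitem[Heinrich et al.(2004)]{heinrich} Heinrich, S., Novak, E. and Pfeiffer, H. (2004). How many random bits do we need for Monte Carlo integration? In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2002}, 27--49. Springer.
\bibitem[Karvonen and Bachoc(2021)]{kb} Karvonen, T. and Bachoc, F. Scale estimation and rate-unbiasedness for Gaussian processes under smoothness misspecification. arXiv:2110.02810 (first version 2021).
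\bibitem[Karvonen et al.(2020)]{karvonen} Karvonen, T., Wynne, G., Tronarp, F., Oates, C. J. and S\"arkk\"a, S. (2020). Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. \emph{SIAM/ASA J. Uncertain. Quantif.} 8, 926--958.
\bibitem[Kritzer et al.(2019)]{kritzer} Kritzer, P., Kuo, F. Y., Nuyens, D. and Ullrich, M. (2019). Lattice rules with random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the dimension. \emph{J. Approx. Theory} 240, 96--113.
\bibitem[Low(1997)]{low} Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.
\bibitem[McKay et al.(1979)]{mckay} McKay, M. D., Beckman, R. J. and Conover, W. J. (1979). A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. \emph{Technometrics} 21, 239--245.
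\bibitem[Narcowich et al.(2006)]{narcowich} Narcowich, F. J., Ward, J. D. and Wendland, H. (2006). Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. \emph{Constr. Approx.} 24, 175--186.
\bibitem[Naslidnyk et al.(2023)]{naslidnyk} Naslidnyk, M., Kanagawa, M., Karvonen, T. and Mahsereci, M. (2023). Comparing scale parameter estimators for Gaussian process interpolation with the Brownian motion prior: leave-one-out cross validation and maximum likelihood. arXiv:2307.07466.
\bibitem[Owen(1997)]{owen97} Owen, A. B. (1997). Monte Carlo variance of scrambled net quadrature. \emph{SIAM J. Numer. Anal.} 34, 1884--1910.
\bibitem[Owen(1998)]{owen98} Owen, A. B. (1998). Scrambling Sobol' and Niederreiter--Xing points. \emph{J. Complexity} 14, 466--489.
\bibitem[Rubinfeld and Sudan(1996)]{rubinfeld} Rubinfeld, R. and Sudan, M. (1996). Robust characterizations of polynomials with applications to program testing. \emph{SIAM J. Comput.} 25, 252--271.
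\bibitem[Sacks et al.(1989)]{sacks} Sacks, J., Welch, W. J., Mitchell, T. J. and Wynn, H. P. (1989). Design and analysis of computer experiments. \emph{Statist. Sci.} 4, 409--435.
\bibitem[Sniekers and van der Vaart(2015)]{sniekers} Sniekers, S. and van der Vaart, A. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. \emph{Electron. J. Stat.} 9, 2475--2527.
\bibitem[Szab\'o et al.(2015)]{szabo} Szab\'o, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. \emph{Ann. Statist.} 43, 1391--1428.
\bibitem[Wang(2020)]{wang} Wang, W. (2020). On the inference of applying Gaussian process modeling to a deterministic function. arXiv:2002.01381.
\bibitem[Wendland(2005)]{wendland} Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University Press.
\bibitem[Xu and Stein(2017)]{xu} Xu, W. and Stein, M. L. (2017). Maximum likelihood estimation for a smooth Gaussian random field model. \emph{SIAM/ASA J. Uncertain. Quantif.} 5, 138--175.
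\bibitem[Zuckerman(1997)]{zuckerman} Zuckerman, D. (1997). Randomness-optimal oblivious sampling. \emph{Random Structures Algorithms} 11, 345--367.
\end{thebibliography}
\end{document}
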